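\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bR}{{\bf R}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\step}[1]{\smallskip\noindent{\bf $\bullet$ #1:}}

\begin{document}

\title{Multiple Key-cast over Acyclic Networks\\ with General Edge Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multiple key-cast problem, a single source delivers a random key to each of several terminal sets over a noiseless network. For acyclic networks of unit-capacity edges, pairwise independent keys, and no secrecy constraints, Langberg and Effros characterized the instances whose key capacity is at least $1$.

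In the same acyclic, non-secure setting, this work treats arbitrary real edge capacities and $k$-wise independent keys. We give a necessary and sufficient max-flow condition for every rate $R\le \cmin/(k-1)$, where $\cmin$ is the smallest edge capacity. For unit edges and $k=2$, it follows that whenever the condition of Langberg and Effros fails, the capacity is exactly $m/(m+1)$ for an explicit cut parameter $m$. The range of rates is best possible: for all fixed $k\ge 2$ and $\epsilon>0$, achievability of $R$ is undecidable on instances with $\cmin\ge (k-1-\epsilon)R$. We also show that the unit-rate condition is not sufficient in networks with cycles.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Encryption, authentication, and randomized coding often presuppose that a group of users holds a common random key. The generation of such keys from correlated sources and noisy channels is a classical subject, e.g., \cite{maurer,AC,CN}.

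The corresponding task for noiseless networks, called {\em key-cast}, was posed by Langberg and Effros \cite{LE22}. Terminals must agree on a key, but they need not recover any particular source bits. In \cite{LE23} (see also \cite{LE24}), the same authors study {\em multiple key-cast}, in which one source serves terminal sets $D_1,\dots,D_\ell$ with pairwise independent keys. Their main theorem for the non-secure case concerns acyclic networks of unit-capacity edges. It associates with each $D_j$ a set $C_j$ of bottleneck edges, and states that the capacity is at least $1$ if and only if no $C_j$ separates the source from a terminal outside $D_j$. The theorem does not give the capacity when this condition fails. General edge capacities, $k$-wise independence, and cyclic networks are left in \cite{LE23} for further study. The later work of which we are aware addresses security, against several eavesdropping nodes \cite{SL1} or active adversaries \cite{SL2}.

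This work extends the non-secure theorem of \cite{LE23} to real edge capacities and $k$-wise independent keys, at all rates $R\le\cmin/(k-1)$. The condition is as follows. Pick $k-1$ terminal sets, and charge each edge $R$ units of capacity for every picked set that has the edge as a bottleneck. Each remaining terminal must then still be able to receive a flow of value $R$. The theorem of \cite{LE23} is the case of unit edges, $k=2$, and $R=1$. In that model we also obtain the exact capacity of every instance that violates the condition of \cite{LE23}.

The coloring scheme of \cite{LE23}, which builds on work on two-unicast networks \cite{WS,SD}, sends nothing but the key on a bottleneck edge. With general capacities such an edge has spare room, and an optimal code may have to use it. We therefore take a different route. We move the keys onto auxiliary edges, apply the linear broadcast theorem of Li, Yeung, and Cai \cite{LYC} to the resulting network, and show that the original network can simulate the code so obtained. Our converse is a quantitative form of the one in \cite{LE23}.

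Finally, we show that neither of our two hypotheses can be dropped. If the range of rates is enlarged by any constant factor, the problem becomes undecidable. Undecidability in network coding is not new \cite{Li,KY}, and our proof combines a theorem of Yashfe \cite{yashfe} with the method of Chan and Grant \cite{CG1,CG2} for encoding entropy functions in networks. The point here is that undecidability begins exactly where our characterization ends. If cycles are allowed, the condition of \cite{LE23} can hold while the capacity is at most $4/5$.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} presents the characterization and outlines the coding scheme. Section~\ref{sec:limits} treats higher rates and cycles. The longer proofs appear in the Appendix.

\section{Model}
\label{sec:model}

We use the non-secure model of \cite{LE23}, with edge capacities and an independence parameter added. We write $[\ell]=\{1,\dots,\ell\}$, and logarithms are binary.

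\step{Acyclic instance}
An instance $\cI=(G,c,s,\{D_i\}_{i=1}^\ell)$ consists of a finite directed acyclic graph $G=(V,E)$, real capacities $c_e>0$, a source $s$, and disjoint nonempty terminal sets $D_1,\dots,D_\ell\subseteq V\setminus\{s\}$. Parallel edges are allowed. No edge enters $s$, no edge leaves a terminal, and every node is reachable from $s$. We write $c(F)=\sum_{e\in F}c_e$ and $\cmin=\min_e c_e$. Throughout, $k$ is an integer with $2\le k\le\ell$.

\step{Key codes}
The source has an unlimited supply of independent uniform bits. In a code of blocklength $n$, edge $e$ carries a message $X_e$ taking at most $2^{c_en}$ values. It is a function of the source bits if $e$ leaves $s$, and of the messages entering the tail of $e$ otherwise. We write $X_F=(X_e:e\in F)$ and $K_J=(K_j:j\in J)$.

\begin{definition}[Feasibility]
Instance $\cI$ is $(R,n)_k$-feasible if there are a code of blocklength $n$ and keys $K_1,\dots,K_\ell$ with the following properties.
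\begin{itemize}
\item {\bf Decoding:} Every terminal in $D_i$ computes $K_i$ without error from its incoming messages.
\item {\bf Rate:} The keys are uniform on a common alphabet of size at least $2^{Rn}$.
\item {\bf Independence:} Any $k$ of the keys are mutually independent.
\end{itemize}
\end{definition}

\begin{definition}[Capacity]
$\bR_k(\cI)$ is the largest $R$ such that, for every $\Delta>0$, instance $\cI$ is $(R-\Delta,n)_k$-feasible for infinitely many $n$.
\end{definition}

For unit capacities, $\bR_2(\cI)$ is the quantity $\bR(\cI)$ of \cite{LE23}. Merging parallel edges into one edge of the same total capacity leaves $\bR_k(\cI)$ unchanged. It may increase $\cmin$, and thereby the range covered by our results.

\section{Results}
\label{sec:results}

\subsection{Characterization of achievable rates}

A set $F\subseteq E$ is a {\em cut for} a node $v$ if every path from $s$ to $v$ uses an edge of $F$.

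\begin{definition}[The separating sets $S_j$]
Let $S_j$ be the set of edges $e$ such that $\{e\}$ is a cut for some terminal in $D_j$. For an edge $e$, let $J_e=\{j: e\in S_j\}$.
\end{definition}

The set $C_j\subseteq S_j$ of \cite{LE23} is defined from a fixed topological order of the edges. For each $d\in D_j$ that has a one-edge cut, it contains the earliest such edge, denoted $e_d$.

Our main theorem is the following.

\begin{theorem}[Multiple key-cast with general capacities]
\label{the:main}
Let $\cI$ be an acyclic instance and let $0<R\le \cmin/(k-1)$. Then $\bR_k(\cI)\ge R$ if and only if, for every $J\subseteq[\ell]$ of size $k-1$ and every terminal $d\notin\bigcup_{j\in J}D_j$, there is a flow of value $R$ from $s$ to $d$ under the capacities
\begin{equation}
\label{eq:residual}
c_e-R\,|J\cap J_e|,\qquad e\in E.
\end{equation}
Linear codes suffice for achievability.
\end{theorem}

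The capacities in \eqref{eq:residual} are nonnegative by the assumption on $R$. For fixed $k$ and rational data, the condition can be tested in polynomial time, by at most $\binom{\ell}{k-1}|V|$ max-flow computations.

In the model of \cite{LE23}, Theorem~\ref{the:main} takes the following form.

\begin{corollary}[Unit capacities]
\label{cor:unit}
Let $\cI$ be an acyclic instance with unit capacities. Let $m$ be the least size of a set $F$ such that, for some $j$, $F\subseteq C_j$ and $F$ is a cut for a terminal outside $D_j$. If no such set exists, then $\bR_2(\cI)\ge1$. Otherwise,
\[
\bR_2(\cI)=\frac{m}{m+1}.
\]
\end{corollary}

The dichotomy between $\bR_2(\cI)\ge1$ and $\bR_2(\cI)<1$ is \cite[Theorem~3.1]{LE23}, and the exact value is new. Every $m\ge1$ occurs. To see this, join $s$ to nodes $v_1,\dots,v_m$, join each $v_t$ to its own terminal in $D_1$, and join all the $v_t$ to a single terminal in $D_2$. The capacities below $1$ in this model are therefore exactly $\frac12,\frac23,\frac34,\dots$

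We derive both statements from bounds that hold without any restriction on the rate.

\begin{definition}[The parameters $\Gamma_k$ and $\Lambda_k$]
A triple $(i,J,F)$ is {\em admissible} if $F$ is a cut for some terminal in $D_i$, $J\subseteq[\ell]\setminus\{i\}$, and $|J|\le k-1$. It is {\em free} if, in addition, $|J|\le k-2$ and $F\cap S_i=\emptyset$. Let
\[
\mu(J,F)=\sum_{e\in F}|J\cap J_e|,
\]
and, with $\min\emptyset=\infty$, let
\begin{align*}
\Gamma_k(\cI)&=\min_{(i,J,F)\ \text{admissible}}\ \frac{c(F)}{1+\mu(J,F)},\\
\Lambda_k(\cI)&=\min_{(i,J,F)\ \text{free}}\ \frac{c(F)}{k-|J|+\mu(J,F)}.
\end{align*}
\end{definition}

\begin{theorem}[Bounds for all acyclic instances]
\label{the:bounds}
Every acyclic instance satisfies $\Lambda_k(\cI)\ge\cmin/(k-1)$ and
\[
\min\{\Gamma_k(\cI),\Lambda_k(\cI)\}\le\bR_k(\cI)\le\Gamma_k(\cI).
\]
The lower bound is achieved by linear codes. In particular, $\bR_k(\cI)=\Gamma_k(\cI)$ whenever $\Gamma_k(\cI)\le\Lambda_k(\cI)$.
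\end{theorem}

Theorem~\ref{the:bounds} can give the exact capacity even if some edges are much thinner than the key rate. For $k=2$, it does so whenever, for each $i$, all cuts for terminals in $D_i$ that avoid $S_i$ have capacity at least $2\Gamma_2(\cI)$. The proof is in Appendix~\ref{app:bounds}.

\subsection{Proof of Theorem~\ref{the:bounds}, outline of achievability}

Suppose that the capacities and the target rate $r$ are integers. The source draws a vector $M$ of $kr$ field symbols.

\step{The auxiliary network}
For each $j$ we add a node $x_j$, which receives $r$ symbols from $s$. These symbols are the key $K_j$. An edge of $S_j$ that is too thin to carry all of $M$ gives up $r$ units of capacity. In return, its head receives a direct supply edge from $x_j$. We run a linear broadcast code on this network.

\step{Decoding}
A node that does not learn $M$ learns every symbol crossing each of its minimum cuts. For a terminal in $D_i$, the inequality $r\le\min\{\Gamma_k,\Lambda_k\}$ forces the edge $(s,x_i)$ to cross such a cut. The terminal therefore learns $K_i$.

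\step{Removing the supply edges}
The same argument applies to the tail of any edge in $S_i$. That tail can thus send $K_i$ itself, using the capacity that the edge gave up.

\subsection{Proofs of Theorem~\ref{the:main} and Corollary~\ref{cor:unit}}

For $R\le\cmin/(k-1)$, Theorem~\ref{the:bounds} shows that $\bR_k(\cI)\ge R$ if and only if $\Gamma_k(\cI)\ge R$. The latter means that $c(F)-R\mu(J,F)\ge R$ for all admissible triples. It suffices to consider $|J|=k-1$, since $\ell\ge k$ and $\mu(J,F)$ is monotone in $J$. The left side is the capacity of $F$ under \eqref{eq:residual}. Theorem~\ref{the:main} now follows from the max-flow min-cut theorem.

For Corollary~\ref{cor:unit}, we have $\Lambda_2(\cI)\ge1$. The ratio $|F|/(1+|F\cap S_j|)$ is below $1$ exactly when $F\subseteq S_j$, and it then equals $|F|/(|F|+1)$. By Theorem~\ref{the:bounds}, the corollary thus holds with $S_j$ in place of $C_j$.

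It remains to check that this replacement does not change $m$. Let $\{e\}$ be a cut for $d\in D_j$. There is a path from $e$ to $d$, and its edges after $e$ all come later than $e_d$ in the topological order. Hence every path from $s$ that ends with $e$ uses $e_d$, since otherwise it would extend to a path to $d$ avoiding $e_d$. Replacing $e$ by $e_d$ therefore preserves the property of being a cut. Every cut contained in $S_j$ thus yields one contained in $C_j$ that is no larger. \hfill$\blacksquare$

\section{Limitations at higher rates and in cyclic networks}
\label{sec:limits}

We first show that the factor $k-1$ in Theorem~\ref{the:main} cannot be reduced, even if the flow condition is replaced by an arbitrary computable one. The proof is in Appendix~\ref{app:undec}.

\begin{theorem}[Beyond the threshold]
\label{the:undec}
Fix $k\ge2$ and $\epsilon>0$. No algorithm decides whether $\bR_k(\cI)\ge R$, given a positive integer $R$ and an acyclic instance $\cI$ with $\ell=k$, integer capacities, and $\cmin\ge(k-1-\epsilon)R$.
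\end{theorem}

Next, allow $G$ to have directed cycles. A code is now a fixed finite schedule of transmissions. Each transmission sends one symbol on one edge, as a function of what the tail has seen so far. The alphabet sizes of the symbols sent on $e$ have product at most $2^{c_en}$. The sets $S_j$ and the capacity are defined as before. The following is proved in Appendix~\ref{app:cyc}.

\begin{theorem}[Cyclic networks]
\label{the:cyc}
There is a cyclic instance $\cI$ with unit capacities and $\ell=3$ such that, for every $j$, each terminal outside $D_j$ is reachable from $s$ without using $S_j$, and yet $\bR_2(\cI)\le4/5$.
\end{theorem}

\section{Concluding remarks}

For non-secure multiple key-cast over acyclic networks with $k$-wise independent keys, max-flow computations decide achievability of every rate up to $\cmin/(k-1)$. On any range that is larger by a constant factor, no algorithm does so. Two questions remain open. In Theorem~\ref{the:undec} the rate is part of the input, so the theorem does not settle unit-capacity networks at a fixed rate, such as one slightly above $1$. Also, Theorem~\ref{the:cyc} shows that cyclic networks need additional conditions, but we do not have a complete list of them.

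\appendices

\section{Proof of Theorem~\ref{the:bounds}}
\label{app:bounds}

We drop the argument $\cI$ from $\Gamma_k$ and $\Lambda_k$.

\step{The bound on $\Lambda_k$}
Let $(i,J,F)$ be free. The set $F$ is nonempty, and it is not a single edge because $F\cap S_i=\emptyset$. So $|F|\ge2$. Since $\mu(J,F)\le|J||F|$ and $|J|\le k-2$,
\begin{align*}
k-|J|+\mu(J,F)&\le k+(k-2)(|F|-1)\\
&=2+(k-2)|F|\le(k-1)|F|.
\end{align*}
As $c(F)\ge\cmin|F|$, we get $\Lambda_k\ge\cmin/(k-1)$.

\step{The converse}
Consider a code whose keys have entropy $\rho n$ each. If $F$ is a cut for $d$, then by induction along the topological order the messages entering $d$ are functions of $X_F$. In particular, $X_e$ determines $K_j$ for all $j\in J_e$.

Let $(i,J,F)$ be admissible. For each edge $e$, the keys indexed by $J\cap J_e$ are mutually independent functions of $X_e$. Hence
\begin{align*}
H(X_e|K_J)&\le H(X_e|K_{J\cap J_e})=H(X_e)-H(K_{J\cap J_e})\\
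&\le (c_e-\rho|J\cap J_e|)\,n.
\end{align*}
The key $K_i$ is a function of $X_F$ and is independent of $K_J$, so
\[
\rho n=H(K_i|K_J)\le\sum_{e\in F}H(X_e|K_J)\le\big(c(F)-\rho\mu(J,F)\big)n.
\]
Thus $\rho\le\Gamma_k$ for every code, and $\bR_k(\cI)\le\Gamma_k$.

\smallskip
For achievability we use the following known result. Here ${\rm mincut}(v)$ denotes the least capacity of a cut for $v$.

\begin{lemma}[Linear broadcast \cite{LYC}, {\cite[Ch.~19]{yeung}}]
\label{lem:lyc}
Consider a finite acyclic single-source network with nonnegative integer capacities, and an integer $\omega\ge1$. Over every sufficiently large finite field $\FF$ there is a linear code for a source vector $M\in\FF^\omega$ with the following properties. An edge of capacity $\gamma$ carries $\gamma$ symbols. The symbols entering any non-source node $v$, viewed as linear forms in $M$, have rank $\min\{\omega,{\rm mincut}(v)\}$.
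\end{lemma}

We first assume that all $c_e$ are integers, and fix a positive integer $r\le\min\{\Gamma_k,\Lambda_k\}$. Over every sufficiently large field, we construct a linear code with $c_e$ symbols on edge $e$ and keys of $r$ symbols.

\step{Narrow edges}
Call an edge $e$ {\em narrow} if $c_e<kr$ and {\em wide} otherwise. We claim that
\begin{equation}
\label{eq:narrow}
c_e\ge r|J_e|\quad\text{for every narrow edge } e.
\end{equation}
This is clear if $J_e=\emptyset$. Otherwise choose $i\in J_e$ and $J\subseteq J_e\setminus\{i\}$ of size $\min\{|J_e|,k\}-1$. The triple $(i,J,\{e\})$ is admissible, so $r\le\Gamma_k$ gives $c_e\ge r\min\{|J_e|,k\}$. Since $c_e<kr$, the minimum is $|J_e|$.

\step{The auxiliary network}
Form a network $G^*$ from $G$ as follows.
\begin{enumerate}
\item For each $j\in[\ell]$, add a node $x_j$ and an edge $(s,x_j)$ of capacity $r$.
\item For each narrow edge $e=(u,v)$, lower its capacity to $c_e-r|J_e|$. For each $j\in J_e$, add a {\em supply edge} $(x_j,v)$ of capacity $kr$. Wide edges are unchanged.
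\item For each $J\subseteq[\ell]$ of size $k$, add a node $t_J$ and edges $(x_j,t_J)$, $j\in J$, of capacity $r$.
\end{enumerate}
The network $G^*$ is acyclic, and its capacities are nonnegative by \eqref{eq:narrow}. Apply Lemma~\ref{lem:lyc} to $G^*$ with $\omega=kr$ and $M$ uniform. Define $K_j$ to be the $r$ symbols on $(s,x_j)$.

\step{Independence of the keys}
The nodes $t_J$ are auxiliary sinks of the kind used for disjoint multicast in \cite{KM}. Each has ${\rm mincut}(t_J)=kr$, so its inputs have rank $kr$. These inputs are linear functions of $K_J$. Hence $M\mapsto K_J$ is a bijection of $\FF^{kr}$. The keys are therefore uniform on $\FF^r$, and any $k$ of them are mutually independent.

\begin{claim}
\label{claim:decode}
Let $v$ be a terminal in $D_i$ or the tail of an edge in $S_i$. Then $v$ can compute $K_i$ in the code on $G^*$.
\end{claim}

\begin{IEEEproof}
Let $v\ne s$, as the source knows $M$. Let $f$ be the value of ${\rm mincut}(v)$ in $G^*$. If $f\ge kr$, then $v$ recovers $M$. So assume that $f<kr$.

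Choose a partition $(U,\bar U)$ of the nodes of $G^*$, with $s\in U$ and $v\in\bar U$, such that the edges from $U$ to $\bar U$ have total capacity $f$. We say that these edges {\em cross}. The inputs of $v$ are linear functions of the $f$ symbols on the crossing edges, and they have rank $f$. The two families of linear forms thus span the same space, so $v$ can compute every crossing symbol. If $x_i\in\bar U$, these symbols include $K_i$ and we are done.

Suppose then that $x_i\in U$. Let $J=\{j:x_j\in\bar U\}$, and let $F$ be the set of crossing edges that belong to $G$, including any whose capacity was lowered to zero. Then $i\notin J$. The edges $(s,x_j)$ with $j\in J$ cross, so $r|J|\le f<kr$ and $|J|\le k-1$. The set $F$ is a cut for $v$ in $G$. By the choice of $v$, there is a terminal $d\in D_i$ such that all paths in $G$ from $s$ to $d$ visit $v$. So $F$ is a cut for $d$, and $(i,J,F)$ is admissible.

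As $f<kr$, no wide edge and no supply edge crosses. Each $e\in F$ is therefore narrow. Moreover, if $j\in J_e$, the supply edge from $x_j$ ends at the head of $e$, which lies in $\bar U$. That supply edge does not cross, so $x_j\in\bar U$. This shows that
\[
J_e\subseteq J\quad\text{for all } e\in F.
\]
Two facts follow. First, $F\cap S_i=\emptyset$. Second, the capacity of $F$ in $G^*$ is $c(F)-r\mu(J,F)$. Therefore $r|J|+c(F)-r\mu(J,F)\le f<kr$, that is,
\[
c(F)<r\big(k-|J|+\mu(J,F)\big).
\]
If $|J|=k-1$, this contradicts $r\le\Gamma_k$. If $|J|\le k-2$, the triple is free, and this contradicts $r\le\Lambda_k$.
\end{IEEEproof}

\step{The code on $G$}
A wide edge carries the same symbols as in $G^*$. A narrow edge $e$ carries its $c_e-r|J_e|$ symbols from $G^*$, together with the keys $K_j$ for $j\in J_e$. This makes $c_e$ symbols in all.

We verify, by induction along the topological order of $G$, that each node can compute all of its inputs in $G^*$ and can form its prescribed outputs in $G$. Both statements hold for $s$. Let $v\ne s$, and suppose that they hold for all earlier nodes. Then $v$ receives the $G^*$-symbols of its incoming edges in $G$. A supply edge $(x_j,v)$ carries a function of $K_j$, and $v$ receives $K_j$ on the narrow edge that gave rise to that supply edge. So $v$ knows all of its inputs in $G^*$, and hence its outputs in $G^*$. By Claim~\ref{claim:decode}, it also knows $K_j$ whenever one of its outgoing edges lies in $S_j$. This completes the induction.

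By Claim~\ref{claim:decode} again, every terminal in $D_i$ computes $K_i$. All of the maps used are linear.

\step{Real capacities}
Now let the capacities be arbitrary, and put $R=\min\{\Gamma_k,\Lambda_k\}$. For a large integer $N$, set $\theta=N-1/\cmin$, $c'_e=\lfloor Nc_e\rfloor$, and $r=\lfloor\theta R\rfloor$. Then $c'_e\ge\theta c_e$ for all $e$. The sets $S_j$ do not depend on the capacities. So the parameters $\Gamma_k$ and $\Lambda_k$ for the capacities $c'$ are both at least $\theta R\ge r$.

Apply the construction to $c'$ and $r$ over the field of size $2^b$, for any large $b$. Edge $e$ carries $c'_eb\le c_eNb$ bits, so $\cI$ is $(r/N,Nb)_k$-feasible. Since $r/N\to R$ as $N\to\infty$, we conclude that $\bR_k(\cI)\ge R$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:undec}}
\label{app:undec}

A function on the subsets of a finite set is {\em almost entropic} if it is a pointwise limit of functions $\alpha\mapsto H(Y_i:i\in\alpha)$, where the $Y_i$ are finite-valued random variables. These functions satisfy the Shannon inequalities and form a closed convex cone \cite{ZY}. A conditional entropy function is an average of entropy functions, so the cone is closed under conditioning. We reduce from the following problem.

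\begin{lemma}[Yashfe {\cite[Theorem~1]{yashfe}}]
\label{lem:yashfe}
No algorithm decides, given $t$ and an integer-valued function $h$ on the subsets of $[t]$, whether $h$ is almost entropic.
\end{lemma}

We may assume that $\epsilon<1$ is rational. We may also assume that $h(\emptyset)=0$ and that $h$ is monotone, since otherwise $h$ is not almost entropic.

\step{Shifting $h$}
Let $\Omega=\{0\}\cup[t]$, and choose an integer $L\ge\max\{1,h([t])/\epsilon\}$. Define $g(\emptyset)=0$ and
\[
g(\alpha)=L+h(\alpha\setminus\{0\})\quad\text{for }\emptyset\ne\alpha\subseteq\Omega.
\]
Set $R=g(\Omega)$. Then $(1-\epsilon)R\le L\le g(\alpha)\le R$ for all nonempty $\alpha$.

The function $g$ is almost entropic if and only if $h$ is. In one direction, let $Y_0$ consist of $L$ new uniform bits and append it to every other variable. In the other direction, condition on the element $0$.

\step{A network with two keys}
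We describe an instance $\cI_0$ in terms of links and demands. A {\em link} is a named edge with a new head. Its tail is either $s$ or a new node fed by the heads of other links, called its inputs. A {\em demand} ``$X,X'\to K_j$'' is a new terminal in $D_j$ fed by the heads of the links $X,X'$. All feeding edges have capacity $2R$, which suffices to forward any link.

Below, $i$ ranges over $\Omega$ and $\alpha$ over the nonempty subsets of $\Omega$. We identify $i$ with $\{i\}$. The links are:
\begin{center}
\begin{tabular}{lll}
Link & Inputs & Capacity\\ \hline
$A$, $B$ & source & $R$ each\\
$Z_i$ & $A$ & $g(i)$\\
$Z_\alpha$, $|\alpha|\ge2$ & $Z_i$, $i\in\alpha$ & $g(\alpha)$\\
$U_\alpha$ & source & $2R-g(\alpha)$\\
$W_i$ & $Z_i$, $B$ & $R$
\end{tabular}
\end{center}
The demands are:
\begin{gather}
A\to K_1,\qquad B\to K_2,\qquad U_\alpha\to K_2,\label{eq:d1}\\
Z_\alpha,U_\alpha\to K_1,\qquad W_i,U_i\to K_1,\label{eq:d2}\\
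W_i,Z_\alpha\to K_2\quad(i\in\alpha).\label{eq:d3}
\end{gather}
The links $W_i$ act as one-time pads that test functional dependence, as in \cite{CG1}. The shift by $L$, and the requirement that $U_\alpha$ carry $K_2$, serve to keep every capacity at least $L$.

\step{A network with $k$ keys}
To obtain $\cI$, subdivide each edge $e$ of $\cI_0$ by a new node $p_e$. For each $j$ with $3\le j\le k$, attach to $p_e$ a new terminal in $D_j$. Give the two halves of $e$, and the edges to these terminals, capacity $c_e+(k-2)R$. Then $\cI$ is acyclic, has $\ell=k$, and satisfies
\[
\cmin\ge L+(k-2)R\ge(k-1-\epsilon)R.
\]
By Lemma~\ref{lem:yashfe}, it suffices to prove that $\bR_k(\cI)\ge R$ if and only if $g$ is almost entropic.

\step{From $g$ to codes}
Suppose that $g$ is almost entropic, and fix $0<\delta<1/4$. Choose finite-valued variables $(Y_i)_{i\in\Omega}$ with $|H(Y_\alpha)-g(\alpha)|\le\delta$ for all $\alpha$. By continuity we may take their joint probabilities to be rational.

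Let $n$ be a large multiple of the common denominator, and let $T$ be the set of length-$n$ sequences with exactly this joint type. For $y\in T$, let $y_\alpha$ be its projection onto the components in $\alpha$. The standard bounds on types and conditional types \cite[Ch.~2]{CK} give three facts:
\begin{itemize}
\item $|T|\ge2^{n(R-2\delta)}$;
\item $y_\alpha$ takes at most $2^{n(g(\alpha)+\delta)}$ values;
\item at most $2^{n(R-g(\alpha)+2\delta)}$ elements of $T$ share a given value of $y_\alpha$.
\end{itemize}

Let $K_1,\dots,K_k$ be independent uniform strings of $\kappa=\lfloor n(R-2\delta)\rfloor$ bits. Let $y$ be the image of $K_1$ under a fixed injection into $T$. Put $A=K_1$ and $B=K_2$, and let $Z_\alpha$ be a binary index of $y_\alpha$. Let $U_\alpha$ consist of $K_2$ and the index of $y$ among the elements of $T$ with projection $y_\alpha$. Let $W_i=Z_i\oplus K_2$, with the shorter string padded by zeros. Feeding edges forward their links.

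Each link is a function of its inputs, and demands \eqref{eq:d1}--\eqref{eq:d3} are met without error. Each edge $e$ of $\cI_0$ carries at most $n(c_e+\delta)+1$ bits. In $\cI$, we also send $K_3,\dots,K_k$ on every edge. All capacities are at least $1$, so this code fits in blocklength $\lceil(1+\delta)n\rceil+1$. Letting $n\to\infty$ and then $\delta\to0$ gives $\bR_k(\cI)\ge R$.

\step{From codes to $g$}
Suppose that $\bR_k(\cI)\ge R$, and take an $(R-\Delta,n)_k$-feasible code. For an edge $e$ of $\cI_0$, let $X_e$ be the message on its first half. Let $K'=(K_3,\dots,K_k)$, which is empty if $k=2$. The terminals attached to $p_e$ show that $X_e$ determines $K'$. Hence
\begin{align*}
H(X_e|K')&\le\big(c_e+(k-2)\Delta\big)n,\\
H(K_1,K_2|K')&\ge2(R-\Delta)n.
\end{align*}
Consider the function $\frac1nH(\,\cdot\,|K')$ on subsets of the variables $K_1$, $K_2$, and $X_e$. It is almost entropic, and it stays bounded as $\Delta\to0$. Pass to a limit along a subsequence.

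From now on, $H$ denotes this almost entropic limit, and ``$X$ determines $X'$'' means that $H(X'|X)=0$. In the limit, each link has entropy at most its capacity in $\cI_0$. Each link that has inputs is determined by them, the links of each demand determine its key, and $H(K_1,K_2)\ge2R$.

By \eqref{eq:d1}, $H(K_1)\le H(A)\le R$ and $H(K_2)\le H(B)\le R$. All of these must be equalities. So $A$ and $K_1$ determine each other, as do $B$ and $K_2$, and $H(B|A)=R$.

By \eqref{eq:d1} and \eqref{eq:d2}, the pair $Z_\alpha,U_\alpha$ determines both keys. Thus $H(Z_\alpha)\ge2R-H(U_\alpha)\ge g(\alpha)$, and so
\begin{equation}
\label{eq:Z}
H(Z_\alpha)=g(\alpha).
\end{equation}
The pair $W_i,U_i$ also determines both keys, and $U_i$ determines $B$. Hence
\[
H(W_i|B)\ge H(W_i|U_i)\ge2R-H(U_i)\ge g(i).
\]
Since $Z_i,B$ determine $W_i$, it follows that
\begin{equation}
\label{eq:pad}
H(Z_i|W_i,B)=H(Z_i|B)-H(W_i|B)\le0.
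\end{equation}

Now let $i\in\alpha$. By \eqref{eq:d3}, the pair $W_i,Z_\alpha$ determines $B$. By \eqref{eq:pad}, it therefore determines $Z_i$. As $A$ determines $Z_\alpha$, the pair $W_i,A$ determines $B$ as well. So $H(W_i|A)\ge H(B|A)=R\ge H(W_i)$, which gives $I(A;W_i)=0$. Consequently,
\[
H(Z_i|Z_\alpha)=I(Z_i;W_i|Z_\alpha)\le I(A;W_i)=0,
\]
where the inequality holds because $A$ determines both $Z_i$ and $Z_\alpha$.

Thus $Z_\alpha$ and $(Z_i:i\in\alpha)$ determine each other. By \eqref{eq:Z}, $H(Z_i:i\in\alpha)=g(\alpha)$ for every nonempty $\alpha$. So $g$ is a restriction of $H$, and is almost entropic. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:cyc}}
\label{app:cyc}

\step{The instance}
Take the paths $s\to u_0\to u$ and $s\to v_0\to v$, together with the cycle $u\to p\to v\to q\to u$. Add the edges $(p,d_1)$, $(q,d_1')$, $(u_0,d_2)$, and $(v_0,d_3)$. Set $D_1=\{d_1,d_1'\}$, $D_2=\{d_2\}$, and $D_3=\{d_3\}$. All capacities are $1$. Then
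\begin{align*}
S_1&=\{(u,p),(p,d_1),(v,q),(q,d_1')\},\\
S_2&=\{(s,u_0),(u_0,d_2)\},\\
S_3&=\{(s,v_0),(v_0,d_3)\}.
\end{align*}
The paths to $d_2$ and $d_3$ avoid the separating sets of the other terminal sets. Each of $d_1$ and $d_1'$ can be reached through $v_0$ while avoiding $S_2$, and through $u_0$ while avoiding $S_3$. So the reachability condition holds.

\step{The upper bound}
Consider a code with pairwise independent keys of entropy $\rho n$. Let $X$, $Y$, $P$, and $Q$ be the complete transmissions on $(s,u_0)$, $(s,v_0)$, $(u,p)$, and $(v,q)$, respectively. Each has entropy at most $n$. They determine $K_2$, $K_3$, $K_1$, and $K_1$, respectively.

Let $\Pi=(\Pi_1,\Pi_2,\dots)$ list the symbols of $P$ and $Q$ in the order in which they are sent. Each $\Pi_t$ is a function of $(X,\Pi_{<t})$ or of $(Y,\Pi_{<t})$. Therefore
\[
H(\Pi_t|\Pi_{<t})\ge H(\Pi_t|\Pi_{<t},X)+H(\Pi_t|\Pi_{<t},Y),
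\]
since one term on the right vanishes. Summing over $t$ gives the familiar inequality for interactive communication (see, e.g., \cite{CN}),
\begin{equation}
\label{eq:inter}
H(\Pi)\ge H(\Pi|X)+H(\Pi|Y).
\end{equation}
On the left side,
\[
H(\Pi)\le H(K_1)+H(P|K_1)+H(Q|K_1)\le(2-\rho)n.
\]
On the right side,
\begin{align*}
H(\Pi|X)&\ge H(K_1|X)\ge H(K_1|K_2)-H(X|K_2)\\
&\ge(2\rho-1)n,
\end{align*}
and the same bound holds for $H(\Pi|Y)$. By \eqref{eq:inter}, $2-\rho\ge4\rho-2$, so $\rho\le4/5$. \hfill$\blacksquare$

\end{document}
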